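\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools,thm-restate}
\DeclareMathOperator{\p}{\mathbb{P}}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{On the universality of linear relaxation based robustness certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certification methods for ReLU networks form a ladder of increasing cost: interval bound propagation (IBP), linear bound propagation, the optimal single-neuron linear program, and multi-neuron linear programs. We ask which steps of this ladder remain when one may choose the network that represents a given function. For lower bounds on boxes with endpoints on a grid, only the first step remains. Every ReLU network can be rewritten in polynomial time, without changing its function, so that Fast-Lin and CROWN reach the convex relaxation barrier of the original network up to an exponentially small error. A second rewriting lets IBP followed by one back-substitution step match any linear programming verifier whose cuts come from a library of polynomial size. This includes multi-neuron relaxations with rounded intermediate bounds. The step cannot be dropped: we give a classification task that it certifies perfectly on a network of linear size, while IBP needs size $\exp(\tilde\Omega(d^{1/3}))$ in dimension $d$ to beat chance by a constant, for any depth, weights and continuous activations.
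\end{abstract}

\section{Introduction}
Let $f:[0,1]^d\to\mathbb{R}$ be a ReLU network, for example the margin between the correct logit of a classifier and a competing logit. Certifying robustness to $\ell_\infty$ attacks means proving that
\[
\min_{x\in B} f(x)
\]
is positive, where $B$ is a box around a test point. Computing this minimum is NP-hard \cite{katz}, so scalable methods bound it from below by a relaxation.

Tang \cite{tang} placed the main bound propagation methods in one family, IBP-Lin, and asked how their tightness depends on the configuration of the network and on the approximation parameters. That paper gives an error bound, together with examples in which the error vanishes, explodes, or grows when more layers are back-substituted.

Two networks that compute the same function can receive very different bounds, and certified training is a search for networks with good bounds. We therefore study the question for the best configuration: what can each method prove about a \emph{function}, if the network may be chosen freely at polynomial cost? The answer turns out to be almost independent of the parameters of IBP-Lin, provided that some back-substitution takes place.

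\subsection{Related Works}
\paragraph{Linear relaxations and the convex barrier}
IBP \cite{gowal} propagates intervals. Fast-Lin \cite{fastlin,wong} and CROWN \cite{crown,deeppoly} enclose each ReLU between two lines, and CROWN-IBP \cite{crownibp} back-substitutes only from the output. Salman et al.\ \cite{salman} showed that on a fixed network these methods are dominated by one linear program (LP), whose value is known as the convex relaxation barrier. Multi-neuron relaxations \cite{krelu,prima,tjan} and cutting planes \cite{gcp} pass the barrier by strengthening the verifier.

\paragraph{Expressivity of certified networks}
With no limit on size, IBP-certified networks are universal approximators \cite{bmv,wang}. Hence the comparisons of \cite{mirman,baader,mao} concern exact bounds. Baader et al.\ \cite{baader} separate IBP from linear relaxations in this sense. They also prove that no single-neuron relaxation bounds any network for $\max(x_1,x_2)$ exactly from both sides on all boxes. The work closest to ours is by Mao, Zhang and Vechev \cite{mao}, who rewrite a network so that a layerwise multi-neuron relaxation becomes exact. Their verifier computes convex hulls of whole layers, which is intractable in general. We allow a small error and keep the verifier at the bottom of the ladder.

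\paragraph{Monotone circuits}
Interval bounds are monotone in the input box, so IBP is a monotone real circuit in the sense of \cite{pudlak,haken}. The analogous link for three-valued logic appears in \cite{hazard}, and monotone LPs were compared with monotone circuits in \cite{oliveira}. Our lower bound adapts the approximation method \cite{razborov} and lifting \cite{ggks}, in particular the colourful sunflowers of de Rezende and Vinyals \cite{colourful}, from which the exponent $1/3$ comes. We claim no new record for monotone circuits; for Boolean ones the exponent $1/2$ is known \cite{sheshadri}.

\paragraph{Our contribution}
We show that the slopes chosen by IBP-Lin can be programmed. Neurons whose true value is always zero can make the verifier evaluate any Boolean circuit on its input box and use the result as Lagrange multipliers. It follows that, up to polynomial rewriting, linear bound propagation is as tight as LP verifiers with cuts (Theorem~\ref{thm:library}) and as the convex barrier (Theorem~\ref{thm:barrier}). IBP is exponentially weaker (Theorem~\ref{thm:separation}). The rewriting borrows multipliers for cuts from \cite{gcp}, slice functions from \cite{berkowitz}, and the multiplication of inequalities by indicators from \cite{ls}. In spirit it resembles the programming of gradient descent through network design in \cite{abbe}.

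\subsection{Notation}
\paragraph{Networks}
We write $[v]_+=\max(v,0)$. An $m$-layer network has $z^0=x$, pre-activations $v^\ell=W^\ell z^{\ell-1}+b^\ell$, neurons $z^\ell=[v^\ell]_+$ for $\ell<m$, and scalar output $v^m$. Weights are rational unless stated otherwise, and $\langle\cdot\rangle$ denotes encoding length. A \emph{form} is an affine function of inputs and neurons. Since inputs and neurons are non-negative, each can be carried to a later layer by \emph{copies} $[z]_+=z$. We insert copies without comment.

\paragraph{Boxes}
All boxes lie in $[0,1]^d$, and $\ell_\infty$ balls are clipped to this cube. A \emph{$Q$-grid box} is a product of intervals of positive length whose endpoints are multiples of $1/Q$. For $8$-bit images and radius $8/255$, one takes $Q=255$. We let $\Delta(\alpha,\beta)$ be the convex hull of $\{(v,[v]_+):\alpha\le v\le\beta\}$.

\section{IBP-Lin and linear programming verifiers}
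We first recall the algorithm of \cite{tang} for ReLU networks.

\begin{defn}[IBP-Lin]
Given a box $B$, IBP-Lin computes bounds $\alpha\le v\le\beta$ on all pre-activations, layer by layer. The neuron $[v]_+$ receives the interval $[[\alpha]_+,[\beta]_+]$, a lower line and an upper line. If $\alpha\ge0$, both lines are $v$. Otherwise, if $\beta\le0$, both are $0$. In the remaining case the upper line is $\beta(v-\alpha)/(\beta-\alpha)$ and the lower line is $Dv$, where
\[
D=\frac{\beta}{\beta-\alpha}\ \ \text{(parallelogram rule)}\qquad\text{or}\qquad D=\mathbf{1}[\beta\ge-\alpha]\ \ \text{(adaptive rule)}.
\]
The \emph{interval evaluation} of a form in one layer is its range over the product of that layer's intervals. A \emph{substitution} replaces each neuron by its lower line if its coefficient is non-negative, and by its upper line otherwise.

Fix a schedule $s$ with $1\le s_\ell\le\ell$. For $v$ in layer $\ell$, the bound $\alpha$ is the larger of two lower ends: that of the interval evaluation of $v$, and that of the interval evaluation after $s_\ell-1$ substitutions. The bound $\beta$ is obtained in the same way from $-v$. We write $\Lin(g,B)$ for the lower bound on the output of a network $g$.
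\end{defn}

The schedule $s\equiv1$, called null in \cite{tang}, is IBP. Changing only $s_m$ to $m$ gives CROWN-IBP. The schedule $s_\ell=\ell$ gives Fast-Lin under the parallelogram rule and CROWN under the adaptive rule. As in \cite{tang}, these names refer to the versions that intersect their bounds with the interval bounds.

\subsection{From the convex barrier to cut libraries}
Number the hidden neurons of $f$ as $z_k=[v_k]_+$, $k\le N$, in layer order.

\begin{defn}[Convex barrier \cite{salman}]
\label{defn:barrier}
Let $P_0=B$. Let $[l_k,u_k]$ be the range of $v_k$ on $P_{k-1}$, and obtain $P_k$ by adding the variable $z_k$ and the constraint $(v_k,z_k)\in\Delta(l_k,u_k)$. The barrier is $\LP_\Delta(f,B):=\min_{P_N}f$.
\end{defn}

One always has $\Lin(f,B)\le\LP_\Delta(f,B)$. Stronger verifiers alternate between proving bounds by LP and adding the cuts that those bounds justify. The next definition describes this process.

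\begin{defn}[Cut library]
A cut library $\mathcal L$ for $f$ consists of a finite set $\mathcal A$ of forms and a finite set of rules $(a_1,\dots,a_q)\Rightarrow a_0$ with $q\ge0$ and $a_i\in\mathcal A$. Every rule is sound: at any $x\in[0,1]^d$ where the true values of $a_1,\dots,a_q$ are non-positive, so is that of $a_0$. We require that $\mathcal A$ contain $\pm(x_i-t)$ for all grid values $t$, and that rules without premises give $-1\le0$ and finite bounds on all neurons.

For a grid box $B$, let $\mathcal K(B)$ be the smallest subset of $\mathcal A$ that contains the $2d$ forms defining $B$, is closed under the rules, and contains each $a\in\mathcal A$ for which $a\le0$ follows from the linear system $\{a'\le0:a'\in\mathcal K(B)\}$. The minimum of $f$ over this system is $\LP_{\mathcal L}(f,B)$.
\end{defn}

\paragraph{Relation to existing algorithms}
Suppose a verifier rounds its intermediate bounds outward to a finite set $\Gamma$. For each group of at most $k$ neurons, with pre-activation vector $v$, take as premises any choice of bounds $o^Tv\le t_o$, where $o$ ranges over the vectors with entries in $\{0,\pm1\}$ and $t_o\in\Gamma$. Take as conclusions the inequalities describing the convex hull of $(v,[v]_+)$ over this polytope. For fixed $k$, this library has size polynomial in $\langle f\rangle$, $\langle\Gamma\rangle$ and $Q$. Its value dominates the $k$-neuron relaxations of \cite{krelu,prima} with this rounding, even if they use every group and tighten their bounds by LP until nothing changes. Any further valid inequalities may be added, also on auxiliary neurons appended to $f$.

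\section{Main result}
Call a form \emph{null} if its interval evaluation has lower end $0$ and a substitution turns it into $0$. Our results rest on the following construction.

\begin{restatable}[Programmable multipliers]{proposition}{programmable}
\label{prop:program}
Let $h,c_1,\dots,c_J$ be forms in a network, with $c_j\ge0$ at every input in $[0,1]^d$. Suppose the neurons in these forms always receive intervals inside $[0,M_0]$. Let a Boolean circuit $C$ map each $Q$-grid box $B$ to numbers $\lambda_j(B)\ge0$ written in binary, and let $0<\eta<1$. The network can be extended by a pre-activation $h^\star$ that equals $h$ on $[0,1]^d$ and has the following property. For every $Q$-grid box, schedule and slope rule, one substitution turns $h^\star$ into
\[
h-\sum_j\lambda_j'c_j+(\text{a null form in other neurons}),
\]
where $\lambda'_j\ge0$ and $|\lambda_j'-\lambda_j(B)|\le\eta$. The added width, the added depth and the length of the new weights are polynomial in $|C|$, $dQ$, $\log M_0$, $\log(1/\eta)$ and the length of the forms.
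\end{restatable}

The idea is as follows. Two identical unstable neurons $p,p'$ are equal, but a single-neuron relaxation cannot see this. So $|p-p'|$ is always zero, while its upper bound records whether the neurons are unstable. Such bits can be combined by AND and OR gates, and this suffices to evaluate $C$ inside the bounds. The output bits then widen the bounds of penalty neurons $[-2^ic_j]_+$ on one side, which drives their slopes to $0$ or $1$.

Taking $C$ to be an LP solver leads to our first theorem.

\begin{restatable}[One substitution matches every cut library]{theorem}{librarythm}
\label{thm:library}
Given a ReLU network $f$, an integer $Q$, a cut library $\mathcal L$ and $\delta\in(0,1)$, one can construct in time $\poly(\langle f\rangle,\langle\mathcal L\rangle,Q,\log(1/\delta))$ a ReLU network $g$ with $g=f$ on $[0,1]^d$ such that
\[
\Lin(g,B)\ge\LP_{\mathcal L}(f,B)-\delta
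\]
for every $Q$-grid box $B$, both slope rules, and every schedule whose last entry is at least $2$.
\end{restatable}

One network $g$ serves all of the exponentially many boxes. It also serves Fast-Lin, CROWN, CROWN-IBP, and the cheapest schedule $(1,\dots,1,2)$. On $g$, each of them is as tight as the $k$-neuron verifiers above are on $f$, up to $\delta$.

For those verifiers the size of $g$ grows with $|\Gamma|$. The barrier itself uses unrounded bounds, and in a deep network it can be very sensitive to rounding. With two substitutions per layer, no rounding is needed.

\begin{restatable}[Bound propagation reaches the convex barrier]{theorem}{barrierthm}
\label{thm:barrier}
Given a ReLU network $f$ of any depth, an integer $Q$ and $\delta\in(0,1)$, one can construct in time $\poly(\langle f\rangle,Q,\log(1/\delta))$ a ReLU network $g$ with $g=f$ on $[0,1]^d$ such that
\[
\Lin(g,B)\ge\LP_\Delta(f,B)-\delta
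\]
for every $Q$-grid box $B$, both slope rules, and every schedule with $s_\ell\ge3$ for all $\ell\ge3$. This includes Fast-Lin and CROWN.
\end{restatable}

Thus whatever optimized slopes, long back-substitution and LP bound tightening can prove about $f$ on grid boxes, a fixed local rule proves, up to $\delta$, about an equivalent network of polynomial size.

\paragraph{Scope}
Both theorems concern lower bounds, which is what IBP-Lin returns. For a classifier, they are applied to each margin separately. We do not prove that a single output can be made tight from both sides. The size is polynomial in $Q$ rather than $\log Q$, and cut families of exponential size, such as that of \cite{tjan}, are not covered. Finally, the weights have polynomial length but exponential magnitude, and arithmetic is exact. The theorems describe expressive power and do not give a faster verifier.

\subsection{IBP is exponentially weaker}
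We now show that the last substitution is necessary, also for ordinary binary classification with one output. An example with label $+1$ is \emph{certified} if the lower bound on its box is positive, and one with label $-1$ if the upper bound is negative.

Our lower bound covers any \emph{program}: a sequence of operations, each an arbitrary continuous function of at most two inputs or earlier results. IBP assigns to each operation its exact range over the intervals of its arguments. A network with $P$ neurons and non-zero weights is a program with $O(P)$ operations and the same IBP bounds. This allows any depth, real weights, continuous activations, skip connections and products.

\begin{restatable}[Separation of IBP from linear relaxation]{theorem}{separationthm}
\label{thm:separation}
There is a constant $c_*>0$ such that, for all large $d$, some distribution on $\{0,\frac12,1\}^d\times\{\pm1\}$ with balanced labels has the following properties.
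\begin{enumerate}
\item For each fixed rational $\epsilon\in(0,\frac12)$, IBP-Lin certifies every example at radius $\epsilon$ on a ReLU network with three hidden layers and $O(d)$ non-zero weights of magnitude $\poly(d)$. This holds for both slope rules and all schedules with $s_4\ge2$.
\item For $\epsilon<\frac14$, IBP certifies every example on a network of size $O(d)$.
\item For $\epsilon\ge\frac14$, every program with $S\ge1$ operations has IBP-certified accuracy at most
\[
\tfrac12+3S\cdot2^{-c_*(d/\log^2d)^{1/3}}.
\]
This remains true if negative examples are counted whenever the program is negative on their whole box, with or without a certificate.
\end{enumerate}
\end{restatable}

So on this task IBP has a sharp transition at radius $1/4$, and one substitution doubles the certifiable radius. The last sentence of the theorem shows that IBP also fails when only lower bounds are required. For $\epsilon=1/4$, any network that computes the function of part 1 and is IBP-certified on the positive examples has size $\exp(\tilde\Omega(d^{1/3}))$. Hence Theorem~\ref{thm:barrier} is false for IBP, already with $Q=4$.

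\clearpage
\appendix

\section{Proof of Proposition~\ref{prop:program}}
We first collect the tools used in all three theorems. Fix a network, a box $B$, a schedule and a slope rule.

\paragraph{Relaxed runs}
A \emph{run} picks $x\in B$ and proceeds layer by layer. It computes each pre-activation $v$ exactly, and gives the neuron any value $z$ with $(v,z)\in\Delta(\alpha,\beta)$. Such a pair respects the interval and both lines of the neuron. By induction, all substitutions and interval evaluations are valid on runs, and every pre-activation lies within its bounds. In particular, the exact choice $z=[v]_+$ is always allowed.

Runs form a convex set. If $v\le-2$ in one run and $v\ge2$ in another, then $[\alpha,\beta]\supseteq[-2,2]$. In that case every $z\in[0,1]$ is allowed when $v=0$.

\paragraph{Probes}
The \emph{probe} of a form $q$ consists of two separate neurons $p,p'$, both equal to $[4q-2]_+$, followed by
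\[
r=[2p-2p']_+,\qquad r'=[2p'-2p]_+ .
\]
The probe is \emph{off} if interval evaluation gives $q\le0$. It is \emph{on} if $q\le0$ in one run and $q\ge1$ in another. Each probe is used through only one of
\[
\text{its \emph{flag} }\gamma=[1-[1-r]_+]_+\qquad\text{and}\qquad\text{its \emph{ghost} }\theta=r+r'.
\]
We form a ghost only when interval evaluation gives $q\le1$. The true value of every flag and ghost is $0$.

\begin{lemma}[Properties of probes]
\label{lm:probe}
\begin{enumerate}
\item A flag has interval inside $[0,1]$. If the probe is off, its flag or ghost has interval $\{0\}$.
\item A run may give arbitrary values in $[0,1]$ to the flags and ghosts of all probes that are on, independently of each other and of its choices at other neurons.
\item A ghost has interval $[0,2\beta]$ for some $\beta\le4$. A substitution turns $\zeta\theta$ into the constant $\min(\zeta,0)\beta$. In particular, non-negative combinations of ghosts are null.
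\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows by interval evaluation.

For part 2, the bounds of $4q-2$ contain $[-2,2]$, and by convexity some run has $q=1/2$. There $(p,p')$ may be $(1,0)$ or $(0,1)$. So the bounds of $2p-2p'$ also contain $[-2,2]$. In any run we may therefore evaluate $p,p',r'$ exactly and choose $r\in[0,1]$ freely. Evaluating the flag or ghost exactly then gives it the value $r$.

For part 3, the neurons $p,p'$ have the same lines and the same interval, which lies in $[0,2]$. By symmetry, $v=2p-2p'$ and $-v$ have the same bounds $[-\beta,\beta]$, with $\beta\le4$. The lower lines of $r$ and $r'$ thus add up to $Dv+D(-v)=0$, and their upper lines add up to $\beta$.
\end{proof}

\paragraph{Costs}
The next quantity controls the damage done by small leftover coefficients. Treat each ghost as a single neuron. Put $\kappa(x_i)=1$. Put $\kappa(\theta)=0$ for a ghost that is off, and $\kappa(\theta)=8$ for any other ghost. For a form, put $\kappa(b+\sum w_iz_i)=|b|+\sum|w_i|\kappa(z_i)$. For any other neuron $z=[v]_+$, put
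\[
\kappa(z)=\begin{cases}
\kappa(v)&\text{if }\alpha\ge0,\\
0&\text{if }\alpha<0,\ \beta\le0,\\
\beta+\min(1,\beta/|\alpha|)\,\kappa(v)&\text{if }\alpha<0<\beta.
\end{cases}
\]
By induction the interval of $z$ lies in $[0,\kappa(z)]$, and $\kappa(z)\le2\kappa(v)$. A copy has $\alpha\ge0$, so it is substituted exactly and has the same cost as its source.

\begin{lemma}[Cost bound]
\label{lm:cost}
Apply any number of substitutions, and then interval evaluation, to $t+\sum\zeta_iz_i$ plus a non-negative combination of other ghosts. The resulting lower bound is at least $t-\sum|\zeta_i|\kappa(z_i)$.
\end{lemma}
\begin{proof}
The added ghosts contribute $0$ by Lemma~\ref{lm:probe}. Both lines of an unstable neuron have slope in $[0,\min(1,\beta/|\alpha|)]$ and intercept in $[0,\beta]$. Together with Lemma~\ref{lm:probe}(3), this shows that a substitution does not decrease $t-\sum|\zeta_i|\kappa(z_i)$. Interval evaluation returns at least this quantity.
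\end{proof}

\paragraph{Switches}
Let $c$ be a form, and let $\Theta_0,\Theta_1$ be non-negative combinations of ghosts in the same layer. Their \emph{switch} is
\[
\Theta_0+[-c+\Theta_1-\Theta_0]_+ .
\]
Its true value is $[-c]_+$. Replacing its ReLU by a lower line of slope $D$ gives
\begin{equation}
\label{eqn:switch}
-Dc+D\Theta_1+(1-D)\Theta_0 .
\end{equation}

\begin{lemma}[Setting a slope]
\label{lm:switch}
Let $b\in\{0,1\}$, $H\ge1$ and $K>2(M+1)$. Suppose interval evaluation gives $|c|\le M$ and $\Theta_{1-b}\le H$, and some run has $\Theta_b\ge KH$. Then under both rules the lower slope of the switch satisfies $|D-b|\le(M+1)/K$.
\end{lemma}
\begin{proof}
Let $b=1$ and $a=H+M\le(M+1)H$. Then $\alpha\ge-a$ and $\beta\ge KH-a>a$. If $\alpha\ge0$, or under the adaptive rule, $D=1$. Otherwise $1-D=|\alpha|/(\beta+|\alpha|)\le a/(KH)$. The case $b=0$ is symmetric.
\end{proof}

A sum of switches can be added to a form $h$ with one hidden layer. If interval evaluation gives $|h|\le M$, pass $h+\sum\Theta_0$ through the neuron $[M+1+h+\sum\Theta_0]_+$ and subtract $M+1$ afterwards. This neuron has $\alpha>0$, so it is substituted exactly.

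\programmable*
\begin{proof}
\textbf{Reading the box.} For each coordinate $i$ and grid value $t$, take the flag of
\[
q=1-Q\big([x_i-t]_++[t-x_i]_+\big).
\]
If $t$ lies outside the $i$-th side of $B$, it is at distance at least $1/Q$ from that side, and the probe is off. Otherwise $q=1$ at $x_i=t$ and $q=0$ at a neighbouring grid value in the side, so the probe is on. These on/off bits form a non-zero vector $y\in\{0,1\}^{d(Q+1)}$ that determines $B$. We may assume that $C$ takes $y$ as its input.

\textbf{Running the circuit.} Let $\gamma_1,\gamma_2$ be flags, each on or off. By Lemma~\ref{lm:probe}, the probe of $\gamma_1+\gamma_2-1$ is on if both are on, and off otherwise. The probe of $\gamma_1+\gamma_2$ is on if at least one is on, and off otherwise. So flags can evaluate any monotone circuit on $y$.

We remove negations as in \cite{berkowitz}. Fix an output bit of $C$, a value $b\in\{0,1\}$, and $1\le k\le d(Q+1)$. Take a circuit that tests whether the bit equals $b$, and push its negations to the inputs. Replace each $\neg y_i$ by the threshold function $\mathbf 1[\sum_{j\ne i}y_j\ge k]$, which equals $\neg y_i$ when $y$ has weight $|y|=k$. Finally, take the AND with $\mathbf 1[|y|\ge k]$. Threshold functions have monotone circuits of polynomial size, so the result is a monotone circuit of polynomial size. It outputs $0$ if $|y|<k$ and is correct if $|y|=k$.

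Let $\theta_{b,k}$ be the ghost of a probe of its output flag, and set
\[
\Theta_b=\sum_k(16K)^k\theta_{b,k}.
\]
Suppose now that $|y|=k$ and the bit equals $b$. Then $\theta_{b,k}$ is on, while $\theta_{1-b,k}$ and all ghosts with index above $k$ are off. Put $G=(16K)^k$ and $H=G/K\ge1$. Some run has $\Theta_b\ge G=KH$, and interval evaluation gives
\[
\Theta_{1-b}\le8\sum_{k'<k}(16K)^{k'}\le H .
\]

\textbf{Applying the multipliers.} Write $\lambda_j(B)=\sum_{i\le R}2^ib_{ji}(B)$, a finite sum over the output bits of $C$, with $R\ge0$. Place the ghosts, and copies of the neurons in $h$ and the $c_j$, in a common layer. Let $h^\star$ be $h$ plus one switch for each pair $(j,i)$, built from the form $2^ic_j$ and the ghosts of the bit $b_{ji}$. Since $c_j\ge0$, the true value of $h^\star$ is $h$.

Let $M$ bound the interval evaluations of $|h|$ and of all $|2^ic_j|$, and take any $K\ge2^{R+2}(M+1)/\eta$. By \eqref{eqn:switch}, one substitution gives $h-\sum_j\lambda'_jc_j$ plus a non-negative combination of ghosts, where $\lambda'_j=\sum_i2^iD_{ji}\ge0$. Lemma~\ref{lm:switch} gives $|\lambda'_j-\lambda_j(B)|\le\eta$. The weights $(16K)^k$ have length $O(dQ\log K)$, and the size bounds follow.
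\end{proof}

We record three facts about this construction for Appendix~\ref{app:barrier}. Let $S\ge1$ be the number of switches.
\begin{itemize}
\item[(F1)] The lower bound on $h^\star$ is at least the lower end of the interval evaluation of $h$.
\item[(F2)] Suppose a run sets the ghosts that are on to $1$, and evaluates the switches exactly. Then $h^\star\ge G-2M$, because each switch equals $\max(\Theta_0,\Theta_1-c)$.
\item[(F3)] Since $\kappa(\Theta_b)\le16G$, we have
\[
\kappa(h^\star)\le80SG+\Big(2M+2+\kappa(h)+2\sum_{j,i}\kappa(2^ic_j)\Big).
\]
As $G\ge K$, this is at most $100SG$ once $K$ exceeds the term in parentheses.
\end{itemize}

\section{Proof of Theorem~\ref{thm:library}}
\librarythm*
\begin{proof}
Let $n=\langle f\rangle+\langle\mathcal L\rangle+Q+\log(1/\delta)$. Call a quantity \emph{moderate} if it is at most $2^{\poly(n)}$. We first replace the adaptive verifier by one fixed system of valid inequalities, and then apply Proposition~\ref{prop:program}.

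\textbf{Constants.} Let $z$ list the constant $1$, the inputs and the neurons of $f$, so that each form is linear in $z$. For $a\in\mathcal A$, add the neuron $e_a=[a(z)]_+$. There is a moderate $M\ge|\mathcal A|$ with the following properties.
\begin{enumerate}
\item[(i)] $\|z\|_\infty\le M$ on the cube, and $\|a\|_1\le M$ for $a\in\mathcal A$.
\item[(ii)] For each rule, $e_{a_0}\le M\sum_{i=1}^q e_{a_i}$ on the cube.
\item[(iii)] If a form in $\mathcal A$, or the form $\LP_{\mathcal L}(f,B)-f$, is a non-negative combination of some members of $\mathcal A$, then it is such a combination of those members with coefficient sum at most $M$.
\end{enumerate}
Property (i) is immediate, and (iii) is the size bound for basic solutions \cite{schrijver}. For (ii), cover the cube by the polytopes on which all pre-activations, including those of the $e_a$, have fixed signs. Both sides are affine on each polytope, so it suffices to check its vertices. These have length $\poly(n)$. At a vertex, either $\sum_ie_{a_i}=0$, and then $e_{a_0}=0$ by soundness, or $\sum_ie_{a_i}\ge2^{-\poly(n)}$.

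\textbf{A fixed system.} Let $\xi$ be the largest power of two with $M(4M^2)^{|\mathcal A|}\xi\le\delta/2$, and put $\pi_a=\min(1,e_a/\xi)$. An explicit ReLU network of size $O(\log(1/\xi'))$ approximates the product on $[-1,1]^2$ within any given $\xi'$ \cite[Proposition 3]{yarotsky}. So we can extend $f$ to a network $g_0$ of length $\poly(n)$ with vectors of forms $w_a$ such that $\|w_a-\pi_az\|_\infty\le\xi$ on the cube. The following inequalities hold on the cube, for all $a,a'\in\mathcal A$ and all rules:
\begin{equation}
\label{eqn:system}
\begin{aligned}
a(z)&\le e_a,&\qquad e_{a_0}&\le M\textstyle\sum_{i=1}^qe_{a_i},\\
a'(w_a)&\le e_{a'}+M\xi,& e_a&\le a(w_a)+2M\xi .
\end{aligned}
\end{equation}
The third holds because $\pi_aa'(z)\le e_{a'}$. The fourth holds because $\pi_aa(z)=\pi_ae_a\ge e_a-\xi$. Write these inequalities as $c_j\ge0$.

Now regard $(z,e,w)$ as free variables, keeping the constant coordinate of $z$ equal to $1$. Impose \eqref{eqn:system}, and impose $e_a\le0$ for the $2d$ forms that define $B$. List $\mathcal K(B)$ in an order of derivation. We claim that its $k$-th member satisfies $e_a\le(4M^2)^k\xi$.

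Suppose the earlier members satisfy $e_{a'}\le E$, where $E\ge\xi$. If $a$ defines $B$, there is nothing to prove. If $a$ comes from a rule, whose premises we may take to be distinct, then $e_a\le M^2E$. If $a$ is a linear consequence of earlier members, then Farkas' lemma and (iii) give $a=\sum\nu_{a'}a'$ with $\nu\ge0$ and $\sum\nu_{a'}\le M$. Here we use that the system is feasible, and we list the form $-1$ first. Applying this identity to the vector $w_a$ gives
\[
e_a\le\sum\nu_{a'}a'(w_a)+2M\xi\le M(E+M\xi)+2M\xi\le4M^2E .
\]
This proves the claim. By LP duality and (iii), for suitable $\nu$,
\[
\LP_{\mathcal L}(f,B)-f(z)=\sum_{a\in\mathcal K(B)}\nu_aa(z)\le M(4M^2)^{|\mathcal A|}\xi\le\delta/2 .
\]

\textbf{The network.} The LP in $(z,e,w)$ is feasible, and we have shown that the minimum $t$ of $f$ over it is at least $\LP_{\mathcal L}(f,B)-\delta/2$. By duality there are $\lambda_j,\mu_a\ge0$ such that, identically,
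\begin{equation}
\label{eqn:dual}
f-\sum_j\lambda_jc_j=t-\sum_{a\text{ defining }B}\mu_ae_a .
\end{equation}
These multipliers can be computed from $B$ in polynomial time \cite{schrijver}. So a circuit of polynomial size computes them, rounded down to multiples of a power of two $\eta$. Apply Proposition~\ref{prop:program} with $h=f$, and let $g$ output $h^\star$.

One substitution gives the right side of \eqref{eqn:dual}, plus a null form, plus $\sum_j(\lambda_j-\lambda'_j)c_j$ with $|\lambda_j-\lambda'_j|\le2\eta$. For a form $a$ defining $B$, the neuron $e_a$ has $\alpha<0=\beta$, so its cost is $0$. Lemma~\ref{lm:cost} now gives
\[
\Lin(g,B)\ge t-2\eta\sum_j\kappa(c_j).
\]
Copies preserve costs, so $\sum_j\kappa(c_j)$ has a moderate bound that depends only on $g_0$. In particular, it does not depend on $\eta$. Some $\eta=2^{-\poly(n)}$ therefore makes the last term at most $\delta/2$.
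\end{proof}

\section{Proof of Theorem~\ref{thm:barrier}}
\label{app:barrier}
\barrierthm*
\begin{proof}
Let $n=\langle f\rangle+Q+\log(1/\delta)$. Below, \emph{moderate} means at most $2^{\poly(n)}$, independently of the precision $\eta$, which is chosen last. We rebuild $f$ one neuron at a time, so that the verifier obtains nearly optimal bounds for each.

\textbf{A regularized barrier.} In Definition~\ref{defn:barrier} we may enlarge each $[l_k,u_k]$ to contain $0$, since this does not change $P_k$. Take powers of two $\tau\le1$ and $\eta\le\tau/2$. Define polytopes $P'_k$ in the same way as $P_k$, but with
\[
u'_k=\eta\Big\lfloor\frac{[\max_{P'_{k-1}}v_k]_+}{\eta}\Big\rfloor+\tau,\qquad
l'_k=-\eta\Big\lfloor\frac{[\max_{P'_{k-1}}(-v_k)]_+}{\eta}\Big\rfloor-\tau .
\]
They can be computed in time $\poly(n,\log(1/\eta))$, and their coordinates are moderate.

Let $W\ge1$ bound the $\ell_1$ norms of the rows of $f$. Suppose every point of $P'_{k-1}$ is within $\zeta$ of $P_{k-1}$ in $\ell_\infty$, and put $\chi=W\zeta+\tau$. Then $[l'_k,u'_k]\subseteq[l_k-\chi,u_k+\chi]$. Let $U$ be the upper line of $\Delta(l_k,u_k)$, with $U=0$ if $l_k=u_k=0$. Its slope lies in $[0,1]$, so $z\le U(v)+\chi$ on $\Delta(l'_k,u'_k)$. Passing to the nearby point of $P_{k-1}$ changes $v_k$ by at most $\chi$, so changing $z_k$ by at most $2\chi$ reaches $P_k$. By induction, $P'_N$ lies within $(4W)^N\tau$ of $P_N$. We fix $\tau=2^{-\poly(n)}$ so that
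\begin{equation}
\label{eqn:regular}
\min_{P'_N}f\ge\LP_\Delta(f,B)-\delta/2 .
\end{equation}

Put $v_{N+1}=f$ and $D_j=u'_j/(u'_j-l'_j)$. For $h=\pm v_k$ and $t=\min_{P'_{k-1}}h$, duality gives an identity
\begin{equation}
\label{eqn:triangle}
h-t=\sum_i\lambda_ic_i+\sum_{j<k}\mu_j\big(D_j(v_j-l'_j)-z_j\big),\qquad\lambda,\mu\ge0 .
\end{equation}
Here the $c_i$ are the forms $z_j$ and $z_j-v_j$ and the slacks of the box.

These multipliers are moderate. To see this, evaluate \eqref{eqn:triangle} with $x$ at the centre of $B$ and each $z_j$ halfway between $[v_j]_+$ and its upper line. Each $v_j$ is at least $\tau/2$ away from $l'_j$ and $u'_j$. So the three slacks of neuron $j$ are at least $\tau^2/(4(u'_j-l'_j))$, the slacks of the box are at least $1/(2Q)$, and the left side is moderate.

\textbf{The network.} Round $k$ builds a form $w_k$ whose true value is $v_k$, and a neuron $z_k=[w_k]_+$. From now on, $v_k$ is read as a form in $x$ and these rebuilt neurons. In round $k$, we apply Proposition~\ref{prop:program} to $h=v_k$ and to $h=-v_k$, with the following non-negative forms.
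\begin{itemize}
\item The forms $z_j$ and $z_j-v_j$ for $j<k$, with their multipliers from \eqref{eqn:triangle}.
\item The forms $[a]_+-a$, for $a=\pm(x_i-t')$ and all grid values $t'$. If $a$ defines $B$, the multiplier is that of the slack $-a$. Otherwise it is $0$.
\item The forms $\tilde z_j-z_j$ and $v_j-w_j$ for $j<k$, with multipliers $\mu_j$ and $\mu_jD_j$. Here $\tilde z_j=[w_j]_+$ is a new neuron, placed in the layer just before the switches.
\end{itemize}
All multipliers are rounded down to multiples of $\eta$. We then set
\[
y_k^+=[-(-v_k)^\star]_+,\qquad y_k^-=[-v_k^\star]_+,\qquad w_k=y_k^+-y_k^-+\tau(\gamma_k-\gamma_k').
\]
Here $\gamma_k,\gamma'_k$ are two new flags that are always on; each is an OR of the flags that read the first coordinate. The output of $g$ is $v_{N+1}^\star$. By induction on $k$, the true value of $w_k$ is $v_k$, so $g=f$.

\textbf{Costs.} By (F1) and interval arithmetic, the neurons $y_k^\pm$, $z_k$ and $\tilde z_k$ have moderate intervals. So the number $M$ in Proposition~\ref{prop:program} can be taken moderate. Let $S\le\poly(n,\log(1/\eta))$ bound the number of switches in one application. Take $K\ge4M$ large enough for (F3). The pre-activation of $y_k^\pm$ has $\beta\le M$ by (F1), and $\alpha\le-G/2$ by (F2). Hence
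\[
\kappa(y_k^\pm)\le M+\frac{2M}{G}\cdot100SG=M(1+200S).
\]
This bound does not grow with $k$ or $K$. The flags $\gamma_k,\gamma'_k$ have moderate cost. So every form listed above has cost at most $S$ times a moderate number, and one $K$ of length $\poly(n,\log(1/\eta))$ serves all rounds.

\textbf{The verifier's bounds.} We show by induction that every neuron with pre-activation $w_k$ has
\begin{equation}
\label{eqn:sandwich}
[l'_k,u'_k]\subseteq[\alpha,\beta]\subseteq[l'_k-\varepsilon_k,u'_k+\varepsilon_k].
\end{equation}
Here $\varepsilon_0=0$ and $\varepsilon_k=\eta+\Lambda(\varepsilon_{k-1}+\eta)$, where $\Lambda\ge1$ is $S$ times a moderate number.

For the first inclusion, take a point of $P'_{k-1}$ that maximizes $v_k$. By \eqref{eqn:sandwich} for $j<k$, there is a run in which $x$, the $z_j$ and the $\tilde z_j$ take their values from this point, all flags and ghosts are $0$, and the other neurons are exact. Indeed, round by round all listed forms are non-negative, so all switches vanish and $w_j=v_j$. Now set $\gamma_k=1$, and set to $1$ the ghosts of $v_k^\star$ that are on. By (F2), $y_k^-=0$, so $w_k=[v_k]_++\tau\ge u'_k$. A symmetric run has $w_k\le l'_k$.

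For the second inclusion, let $h=\pm v_k$. By \eqref{eqn:triangle}, one substitution turns $h^\star$ into
\[
t-\sum_{a\text{ defining }B}\lambda_a[a]_++\sum_{j<k}\mu_j\big(D_j(w_j-l'_j)-\tilde z_j\big),
\]
plus a null form, plus a combination of the listed forms with coefficients of absolute value at most $2\eta$. The neurons $[a]_+$ in the display have cost $0$.

The total coefficient of $\tilde z_j$ is $-\mu'_j\le0$. So the second substitution replaces $\tilde z_j$ by its upper line, and it passes exactly through all copies. By \eqref{eqn:sandwich} and $u'_j-l'_j\ge2\tau$, this upper line differs from $D_j(w_j-l'_j)$ by at most $\varepsilon_j/\tau$ in slope and $2\varepsilon_j$ in intercept. Lemma~\ref{lm:cost} and the cost bounds now show that the lower bound on $h^\star$ is at least
\begin{equation}
\label{eqn:round}
t-\Lambda(\varepsilon_{k-1}+\eta).
\end{equation}
Thus the intervals of $y_k^+$ and $y_k^-$ end at or below $u'_k-\tau+\varepsilon_k$ and $-l'_k-\tau+\varepsilon_k$, respectively. Interval evaluation of $w_k$ gives the second inclusion.

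\textbf{Conclusion.} The bound \eqref{eqn:round} also holds for $k=N+1$. Its error is at most $\varepsilon_{N+1}\le(3\Lambda)^{N+1}\eta$. Since $\Lambda\le2^{\poly(n)}\poly(\log(1/\eta))$, this is at most $\delta/2$ for some $\eta=2^{-\poly(n)}$. Together with \eqref{eqn:regular}, this proves the inequality. There are $O(N)$ applications of Proposition~\ref{prop:program}, and each adds $\poly(n)$ to the width and the depth.
\end{proof}

\section{Proof of Theorem~\ref{thm:separation}}
\separationthm*

\paragraph{The task}
Let $c$ be the number of vectors in $\{-1,0,1\}^{10}$ with sum $1$. Let $w$ be a large integer and $n=168cw$. Fix a $10$-regular graph on $[n]$ in which every set $X$ of at most $n/2$ vertices has at least $2|X|$ outgoing edges \cite{bollobas}.

A \emph{state} of a vertex assigns outflows in $\{-1,0,1\}$, with sum $1$, to its ten edges. An assignment of states to some vertices is \emph{consistent} if the two outflows cancel on each edge between them. Put
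\[
\delta_j=2^{-w}(2nL)^{-j},\qquad K_0=C_0\,c\log(4w/\delta_{4w}),
\]
where $C_0$ is the constant of Lemma~\ref{lm:spread} and $L$ is an integer with $L\ge2cK_0$. We can take $L=O(w\log w)$.

There is a \emph{main} coordinate $(e,i,j)$ for each edge $e=uv$ with $u<v$ and all $i,j\in[L]$. There is an \emph{auxiliary} coordinate $(v,i,e,\varsigma,b)$ for each vertex $v$, $i\in[L]$, edge $e\ni v$, $\varsigma\in\{\pm1\}$ and $b\in\{0,1\}$. The two classes have equal probability and are generated as follows. All unspecified coordinates are $0$.
\begin{itemize}
\item A \emph{negative} example picks $\pi\in[L]^n$ uniformly. It equals $1$ on the set $Z(\pi)$ of all coordinates $(uv,\pi_u,\pi_v)$.
\item A \emph{positive} example picks independent uniform states $\sigma_{v,i}$ of $v$, for all $(v,i)\in[n]\times[L]$. It equals $1/2$ on
\[
Z(\sigma)=\{(uv,i,j):\sigma_{u,i}(uv)+\sigma_{v,j}(uv)=0\}
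\]
and on the auxiliary coordinates with $b=\mathbf 1[\sigma_{v,i}(e)=\varsigma]$.
\end{itemize}
There are $5nL^2+40nL=O(w^3\log^2w)$ coordinates. Padding with zeros gives every large $d$, with $w\ge c_*(d/\log^2d)^{1/3}$.

\begin{proof}
\textbf{Proof of first statement.} For each main coordinate $k$, let
\[
\bar x_k=\Big[1-\Big[\frac{1-\epsilon-x_k}{1-2\epsilon}\Big]_+\Big]_+ .
\]
If the example has value $0$ or $1$ at $k$, the interval of $\bar x_k$ is that single value. If the value is $0$, then also $\kappa(\bar x_k)=0$. For each auxiliary coordinate $k$, take the ghost of $q=(x_k-\frac12)/\epsilon$. It is on if the value is $1/2$, and off if the value is $0$. All of this uses two hidden layers.

Let $y_{v,i,e}$ be the sum of $\bar x_k$ over the main coordinates of the edge $e$ whose index at $v$ is $i$. Put
\[
\rho_{v,i,e}=y_{v,i,e}-\frac1{10}\sum_{e'\ni v}y_{v,i,e'},\qquad h=\frac n2-\frac15\sum_k\bar x_k .
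\]
The network outputs $h$ plus one switch for each $(v,i,e,\varsigma)$. This switch uses the form $\varsigma\rho_{v,i,e}$, and its $\Theta_b$ is $K$ times the ghost of the coordinate $(v,i,e,\varsigma,b)$. The network has three hidden layers and $O(nL^2)$ non-zero weights.

On a negative example, all ghosts are off, all $\rho_{v,i,e}$ vanish, and $\sum_k\bar x_k=5n$. Interval evaluation gives exactly $-n/2$.

On a positive example, Lemma~\ref{lm:switch} applies with $H=1$ and $M=O(d)$. So each slope is within $O(d/K)$ of $\mathbf 1[\sigma_{v,i}(e)=\varsigma]$. With these ideal slopes, one substitution gives a null form plus
\[
h-\sum_{v,i,e}\sigma_{v,i}(e)\rho_{v,i,e}
=\frac n2-\sum_{k=(uv,i,j)}\big(\sigma_{u,i}(uv)+\sigma_{v,j}(uv)\big)\bar x_k ,
\]
where we used that every state has sum $1$. Each $\bar x_k$ with a non-zero coefficient has $k\notin Z(\sigma)$, and so has cost $0$. The forms $\rho_{v,i,e}$ have total cost $O_\epsilon(d)$. By Lemma~\ref{lm:cost}, the lower bound is at least $n/2-O_\epsilon(d^2/K)$. This is at least $1$ for some $K=O_\epsilon(d^2)$.

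\textbf{Proof of second statement.} Use the network $\frac12(\frac14-\epsilon)-\sum_k[x_k-\frac34]_+$.

\textbf{Proof of third statement.} IBP is monotone in the box, so we may take $\epsilon=1/4$. For a set $Z$ of main coordinates, let $R(Z)$ be the box with side $[\frac14,\frac34]$ on $Z$ and side $\{\frac14\}$ elsewhere. Run IBP on $R(Z)$. Call the upper end, and the negated lower end, of the interval of each operation a \emph{gate}. There are $2S$ gates. Each is a non-decreasing function of at most four earlier gates or corresponding quantities for inputs.

Write $F(\pi)$ and $F(\sigma)$ for the values of a gate $F$ on $R(Z(\pi))$ and $R(Z(\sigma))$. Let $F_*$ be the negated lower end of the output. The box $R(Z(\sigma))$ lies inside the box of the example $\sigma$, and $R(Z(\pi))$ meets the box of the example $\pi$. Therefore
\begin{equation}
\label{eqn:separate}
F_*(\sigma)<0<F_*(\pi)
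\end{equation}
whenever $\sigma$ is certified and $\pi$ is \emph{robust}, meaning that the program is negative on its box.

We use the \emph{safe} assignments of Lemma~\ref{lm:safe} below. A \emph{term} is a set $T\subseteq[n]\times[L]$ of at most $4w$ pairs with distinct vertices. It is \emph{alive} for $\sigma$ if the states $\sigma_{v,i}$, $(v,i)\in T$, form a safe assignment. Subterms of alive terms are alive, and $T$ is alive with probability at least $c^{-|T|}$. We identify $\pi$ with the set of pairs $(v,\pi_v)$.

Process the gates in order, keeping a set $\mathcal G$ of surviving $\sigma$, which at first contains all of them. At a gate $F$, let $\val_F(T)$ be the largest $t\in\mathbb R\cup\{\infty\}$ such that
\[
\p\big(\sigma\in\mathcal G,\ T\text{ alive},\ F(\sigma)<t\big)\le\delta_{|T|}.
\]
Then delete from $\mathcal G$ every $\sigma$ that has an alive term $T$ with $F(\sigma)<\val_F(T)$. This deletes probability at most $\sum_j(nL)^j\delta_j\le2\cdot2^{-w}$ per gate.

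Call $T$ \emph{essential} for $F$ if all its proper subterms have smaller value. Every term contains an essential term of at least the same value. By Lemma~\ref{lm:essential}, a random $\pi$ contains an essential term of size $j$ with probability at most $(K_0/L)^j\le(2c)^{-j}$. Call $\pi$ \emph{good} if, for every gate, it contains no essential term of size above $w$. Then $\pi$ is good except with probability $2S\cdot2^{-w}$.

We claim that for each good $\pi$ and each gate $F$ there is an essential term $T\subseteq\pi$, of size at most $w$, such that
\begin{equation}
\label{eqn:witness}
F(\sigma)\ge F(\pi)\quad\text{whenever $\sigma$ survives $F$ and $T$ is alive for $\sigma$.}
\end{equation}
The inputs have terms with property \eqref{eqn:witness}. For the upper end of a coordinate $(uv,i,j)\in Z(\pi)$, take $\{(u,i),(v,j)\}$; in all other cases take $\emptyset$. For a gate $F$, let $T'$ be the union of the terms of its arguments, so that $|T'|\le4w$. By monotonicity, $F(\sigma)\ge F(\pi)$ for every $\sigma$ that has survived so far and for which $T'$ is alive. Hence $\val_F(T')\ge F(\pi)$. Take an essential $T\subseteq T'$ with $\val_F(T)\ge\val_F(T')$. It satisfies \eqref{eqn:witness}, and $|T|\le w$ because $\pi$ is good. This proves the claim.

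If no good $\pi$ is robust, the accuracy is at most $\frac12+S2^{-w}$. Otherwise, among the terms that the claim gives for $F_*$ and good robust $\pi$, take one of least size $j$. By \eqref{eqn:separate} and \eqref{eqn:witness}, no surviving $\sigma$ for which this term is alive is certified. So
\[
\p(\sigma\text{ is certified})\le1-c^{-j}+4S\cdot2^{-w}.
\]
Every good robust $\pi$ contains an essential term for $F_*$ of size at least $j$. For $j\ge1$ we have $\sum_{i\ge j}(2c)^{-i}\le c^{-j}$, and so
\[
\p(\pi\text{ is robust})\le c^{-j}+2S\cdot2^{-w}.
\]
This bound is trivial for $j=0$. Averaging the two bounds gives $\frac12+3S\cdot2^{-w}$.
\end{proof}

The next lemma is the usual expansion argument for resolution width \cite{bsw,ad}. Call an assignment of states to a set $U$ \emph{safe} if $|U|\le4w$ and it extends to a consistent assignment on $U\cup X$ for every $X$ with $|X|\le n/2$.

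\begin{lemma}[Local consistency]
\label{lm:safe}
The empty assignment is safe, and restrictions of safe assignments are safe. A safe assignment on $U$ with $|U|<4w$ extends to a safe assignment on $U\cup\{v\}$, for every vertex $v$.
\end{lemma}
\begin{proof}
The statement about restrictions is immediate. Take a consistent assignment on $U$ with $|U|\le4w$, and a set $X$ disjoint from $U$ with $|X|\le n/2$. For $Y\subseteq X$, let $\phi(Y)$ be the flow from $Y$ to $U$ that the assignment prescribes. By the integral max-flow min-cut theorem, the assignment extends to $U\cup X$ if and only if every $Y\subseteq X$ satisfies
\[
\big||Y|-\phi(Y)\big|\le\#\{\text{edges from }Y\text{ to }[n]\setminus(Y\cup U)\}.
\]
The left side is at most $|Y|+10|U|$, and the right side is at least $2|Y|-10|U|$. So a violating set has $|Y|<20|U|$. Thus the empty assignment is safe. Moreover, every unsafe assignment on at most $4w$ vertices fails to extend to some set of at most $80w$ further vertices; for an inconsistent assignment this set is empty.

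Suppose all $c$ extensions of a safe assignment to $v$ were unsafe. The union of their sets with $\{v\}$ has size at most $80cw+1\le n/2$. The safe assignment extends to this union, which is a contradiction.
\end{proof}

\begin{lemma}[Spread lemma \cite{alwz,rao}, in the form of \cite{bcw}]
\label{lm:spread}
There is an absolute constant $C_0$ with the following property. Let $j\ge1$, $0<p,\eta\le1/2$ and $K\ge C_0p^{-1}\log(j/\eta)$. Suppose a family has at least $K^j$ sets, all of size $j$, and each non-empty set $Y$ lies in at most $K^{j-|Y|}$ of them. Then a random set, containing each element independently with probability $p$, contains a member of the family with probability at least $1-\eta$.
\end{lemma}

\begin{lemma}[Few essential terms]
\label{lm:essential}
Each gate has at most $K_0^j$ essential terms of size $j$.
\end{lemma}
\begin{proof}
Suppose not. Choose an inclusion-maximal term $T_0$ that lies in more than $K_0^{j-|T_0|}$ essential terms of size $j$, and let $\mathcal F$ be the family of those terms. Then $|T_0|<j$. By maximality, the sets $T\setminus T_0$ for $T\in\mathcal F$ satisfy the hypothesis of Lemma~\ref{lm:spread} with $K=K_0$.

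Condition on any safe choice of the states on $T_0$. By Lemma~\ref{lm:safe}, we can choose a safe extension to each $T\in\mathcal F$. Label each pair in $T\setminus T_0$ with its state in this extension. The labelled sets still satisfy the hypothesis of Lemma~\ref{lm:spread}. So if each labelled pair were present independently with probability $1/c$, some labelled set would be present with probability at least $1-\delta_{4w}$.

Now give the pairs, one at a time, a single uniform label instead. Each set uses at most one label of a given pair. So, given the other pairs, success is either certain or requires a label from some set $A$. Since $|A|/c\ge1-(1-1/c)^{|A|}$, the change cannot lower the probability of success. Therefore
\[
\p(T_0\text{ is alive and no }T\in\mathcal F\text{ is alive})\le\delta_{4w}.
\]
Let $t=\min_{T\in\mathcal F}\val_F(T)$. As the members of $\mathcal F$ are essential, $t>\val_F(T_0)$. But, with $\mathcal G$ as it was before the deletion at $F$,
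\[
\p\big(\sigma\in\mathcal G,\ T_0\text{ alive},\ F(\sigma)<t\big)\le\delta_{4w}+(nL)^{j-|T_0|}\delta_j\le\delta_{|T_0|}.
\]
This gives $\val_F(T_0)\ge t$, a contradiction.
\end{proof}

\end{document}
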